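\documentclass[11pt,a4paper]{amsart}

\usepackage{amssymb, amsmath, amsthm, enumerate, fullpage}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}

\newcommand{\N}{\mathbb{N}}
\newcommand{\CalL}{\mathcal{L}}
\newcommand{\cnt}{\mathrm{content}}
\newcommand{\Txt}{\mathbf{Txt}}
\newcommand{\It}{\mathbf{It}}
\newcommand{\Sd}{\mathbf{Sd}}
\newcommand{\BMS}{\mathbf{BMS}}
\newcommand{\Rec}{\mathbf{Rec}}
\newcommand{\Rate}{\mathbf{Rate}}
\newcommand{\Ex}{\mathbf{Ex}}
\newcommand{\Conv}{\mathbf{Conv}}
\newcommand{\Caut}{\mathbf{Caut}}
\newcommand{\NU}{\mathbf{NU}}
\newcommand{\SNU}{\mathbf{SNU}}
\newcommand{\Dec}{\mathbf{Dec}}
\newcommand{\SDec}{\mathbf{SDec}}
\newcommand{\WMon}{\mathbf{WMon}}
\newcommand{\Mon}{\mathbf{Mon}}
\newcommand{\SMon}{\mathbf{SMon}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

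\title[Learning Languages from Text with Recurrent Memory]{Learning Languages in the Limit from Positive Information\\ with Recurrent Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study learning languages from texts by machines that see only the current datum and a memory state. Learners that use finitely many states on every text for a target are known to be exactly as powerful as iterative learners. We ask only that the memory be \emph{recurrent}: on every such text, some state is visited infinitely often.

If the returns occur at any prescribed rate, which may depend on the target but not on the text, we obtain exactly iterative learning. This includes memory that is bounded on average. Without a rate, a recurrent learner can still be replaced by an iterative learner with access to the halting problem, and the two models coincide if learners need not be computable. For computable learners they are far apart. There is an indexable collection with a recurrent learner for which every computable learner, on some text, infinitely often needs asymptotically as many bits as the characteristic vector of the data. Of nine established learning restrictions, strong monotonicity is the only one under which recurrence adds no power, and all nine, including non-U-shapedness, restrict computable recurrent learners.
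\end{abstract}

\maketitle

\section{Introduction}

In \emph{inductive inference}, a machine receives the elements of an unknown formal language one after another and has to find a description of that language. For instance, a learner that is shown $30$, $12$ and $42$ may guess that the language consists of the multiples of $6$, and switch to the multiples of $3$ when $15$ arrives. According to Gold's criterion $\Txt\Ex$ \cite{Gol67}, a learner succeeds on a collection of languages if its guesses converge to a correct description on every \emph{text}, that is, every listing, of every member of the collection. We refer to \cite{JORS99} for an introduction.

Gold's learners have the whole history at their disposal, while the learner in the example only needs the greatest common divisor of the data. The standard model of such economy is the \emph{iterative} learner, which remembers nothing but its current hypothesis \cite{Wie76,LZ96}. Carlucci, Case, Jain and Stephan \cite{CCJS07} proposed to separate memory from hypotheses by giving the learner a \emph{state}. An unrestricted state can hold the whole history, so some requirement is needed. K\"otzing and Seidel \cite{KS20} study the requirement $\BMS_\ast$ that only finitely many states be used on each text for a target, and suggest that this is probably the least one can ask. They prove that it is equivalent to iterative learning under the usual semantic restrictions on hypotheses, and they determine the relations between nine such restrictions, semantic and syntactic.

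One can ask for much less. A learner might collect a large amount of data from time to time, find that it is no longer needed, and discard it. If $q_t\in\N$ is the state at time $t$, then $\BMS_\ast$ says that $\limsup_t q_t<\infty$, whereas this learner only satisfies
$$\liminf_{t\to\infty} q_t<\infty.$$
We call such a learner \emph{recurrent}. Recurrence merely forbids that the size of the memory tends to infinity. Between the two requirements lie many others, such as bounded average memory or returns to a fixed state with a given frequency. In this paper we determine how far the equivalence with iterative learning extends.

\medskip
In Theorem~\ref{thm:rate} we show that \emph{every} rate of recurrence gives the same learning power as $\BMS_\ast$, under each of the nine restrictions. The rate may be arbitrarily slow, need not be computable and may depend on the target, though not on the text. Hence the results of \cite{KS20} hold unchanged for learners whose memory is bounded only on average.

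Theorem~\ref{thm:jump} treats recurrence without a rate: every recurrent learner can be replaced by an iterative learner at the cost of one Turing jump. For learners that need not be computable, this gives a dichotomy. Either a collection is learnable with a memory that eventually stops changing, or the memory of each of its learners tends to infinity on some text for a target. So every topological argument against iterative learnability, in the sense of \cite{CK16}, also yields the latter conclusion.

Some oracle is needed. Theorem~\ref{thm:oscillate} gives an indexable collection with a computable recurrent learner such that every computable learner, on some text, infinitely often uses $(1-o(1))n$ bits, where $n$ is the largest datum seen. This bound is optimal, since recurrent learners can be made set-driven (Theorem~\ref{thm:sd}). The separation holds under all restrictions except strong monotonicity, where recurrence gives nothing new (Theorem~\ref{thm:smon}).

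The relations between the restrictions change as well. Non-U-shapedness, decisiveness, cautiousness and weak monotonicity cost nothing for iterative learners \cite{CM08,JKMS16} or for $\BMS_\ast$-learners \cite{KS20}. By Theorem~\ref{thm:ushape}, all of them restrict computable recurrent learners. By Theorem~\ref{thm:incomparable}, non-U-shaped and cautious learning even become incomparable.

\medskip
The closest earlier result is \cite[Lemma~3.1]{KS20}, which proves and extends \cite[Remark~38]{CCJS07}. Our simulations use its idea of accounting for a discarded datum by a loop in the transition diagram. Its convergence argument relies on the finiteness of the set of visited states, and this is what we have to replace. Long-term memory measured in bits is studied in \cite{FKS95,KS95}, and recent work on language generation considers bounded buffers and bounded space \cite{KMSV26,FPP26}. The bounds there apply throughout the learning process. The temporary memory of \cite{JLMZ10} is nearer in spirit. It requires each stored example to be dropped eventually, but the memory as a whole need never repeat.

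\section{Learners, Memory Requirements and other Terminology}
\label{sec:prelims}

We write $W_e$ for the $e$-th computably enumerable subset of $\N$ in an acceptable numbering, and $W_e^t$ for the finite part enumerated in $t$ steps. The sets $W_e$ are the \emph{languages}. A collection of languages is \emph{indexable} if it has a uniformly decidable listing. The Turing jump of $A\subseteq\N$ is $A'$.

Let $\Sigma=\N\cup\{\#\}$, where $\#$ is the pause symbol. A \emph{word} is a finite sequence over $\Sigma$, and concatenation is written as juxtaposition. A finite set occurring in a word stands for its increasing listing. The \emph{content} of a sequence is the set of numbers occurring in it. A word is \emph{over $L$} if its content is a subset of $L$. A \emph{text for $L$} is an infinite sequence $T$ with content $L$; repetitions and pauses are allowed. Its initial segment of length $t$ is $T[t]$.

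\begin{defn}
A \emph{learner} $M$ consists of partial functions $s_M\colon\N\times\Sigma\to\N$ and $h_M\colon\N\times\Sigma\to\N\cup\{?\}$ with the same domain. They are computable unless we say otherwise. The learner starts in state $0$. On reading $x$ in state $q$, it outputs $h_M(q,x)$ and moves to $s_M(q,x)$.

We write $s_M^\ast(\sigma)$ for the state after reading $\sigma$, and
$$Q_M(\sigma)=\{s_M^\ast(\sigma[t])\mid t\leq|\sigma|\}.$$
The \emph{hypothesis} $M(\sigma)$ is the last number output while reading $\sigma$, or $?$ if there is none. The \emph{size} of a state $q$ is $\|q\|=\log_2(q+1)$. A \emph{loop at $q$} is a nonempty word leading from $q$ to $q$.

$M$ \emph{$\Ex$-learns} $\CalL$ if, for every $L\in\CalL$ and every text $T$ for $L$, it is defined on all $T[t]$ and $M(T[t])$ converges to an index for $L$. The members of $\CalL$ are called \emph{targets}.
\end{defn}

A learner for $L$ is defined on every word over $L$, because such a word extends to a text for $L$.

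\begin{defn}
Let $T$ be a text on which $M$ is defined, and let $v_q(t)$ be the number of $u\in\{1,\dots,t\}$ with $s_M^\ast(T[u])=q$. A \emph{rate} is any non-decreasing unbounded function $g\colon\N\to\N$. We say that, on $T$,
\begin{enumerate}
\item $M$ \emph{uses finitely many states} if $\{s_M^\ast(T[t])\mid t\in\N\}$ is finite;
\item $M$ \emph{returns at rate $g$} if there is a $q$ with $v_q(t)\geq g(t)$ for infinitely many $t$;
\item $M$ is \emph{recurrent} if some state is visited infinitely often.
\end{enumerate}
A learner for $\CalL$ satisfies $\BMS_\ast$, respectively $\Rec$, if (1), respectively (3), holds on all texts for all targets. In the second case we call it a \emph{recurrent learner for $\CalL$}. It satisfies $\Rate$ if for every target $L$ there is a rate $g$ such that (2) holds on all texts for $L$.
\end{defn}

Clearly $\Rate$ implies $\Rec$, and $\BMS_\ast$ implies $\Rate$ with $g(t)=\lfloor\sqrt t\rfloor$.

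We consider the nine restrictions mapped in \cite{KP16,KS20}, where their origins are discussed.

\begin{defn}
Let $T$ be a text for $L$, let $h_t=M(T[t])$ and $H_t=W_{h_t}$. Each of the following conditions is required for all $r\leq u\leq t$ with $h_r\neq{?}$.
\begin{enumerate}
\item $\Conv$ (conservative): $\cnt(T[t])\subseteq H_r\Rightarrow h_r=h_t$.
\item $\Caut$ (cautious): $H_t$ is not a proper subset of $H_r$.
\item $\WMon$ (weakly monotonic): $\cnt(T[t])\subseteq H_r\Rightarrow H_r\subseteq H_t$.
\item $\Mon$ (monotonic): $H_r\cap L\subseteq H_t$.
\item $\SMon$ (strongly monotonic): $H_r\subseteq H_t$.
\item $\Dec$ (decisive): $H_r=H_t\Rightarrow H_r=H_u$.
\item $\SDec$ (strongly decisive): $H_r=H_t\Rightarrow h_r=h_u$.
\item $\NU$ (non-U-shaped): $H_r=H_t=L\Rightarrow H_r=H_u$.
\item $\SNU$ (strongly non-U-shaped): $H_r=H_t=L\Rightarrow h_r=h_u$.
\end{enumerate}
Let $\Delta$ consist of these and the empty restriction $\mathbf T$. The members of $\Delta$ other than $\Conv$, $\SDec$ and $\SNU$ are \emph{semantic}.
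\end{defn}

For $\mathbf R\in\{\BMS_\ast,\Rate,\Rec\}$ and $\delta\in\Delta$, let $[\Txt\mathbf R\delta\Ex]$ be the set of collections that are $\Ex$-learned by a computable learner satisfying $\mathbf R$ and obeying $\delta$ on all texts for targets. We omit $\delta$ if it is $\mathbf T$.

A learner is \emph{iterative} ($\It$) if it computes its hypothesis from the previous hypothesis and the current datum, so that the hypothesis can serve as its state. It is \emph{set-driven} ($\Sd$) if it computes its hypothesis from the content of the input. By \cite[Lemma~3.1]{KS20},
\begin{equation}
\label{eq:KS}
[\Txt\BMS_\ast\delta\Ex]=[\It\Txt\delta\Ex]\qquad\text{for all semantic }\delta\in\Delta.
\end{equation}

Finally, we call a learner \emph{transparent} if its hypothesis is determined by its state.

\begin{lem}
\label{lem:transparent}
Every learner for $\CalL$ can be made transparent without changing its hypotheses and without losing $\Rec$ or $\Rate$. If a transparent learner for $L$ visits a state infinitely often on some text for $L$, then the hypothesis of this state is an index for $L$.
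\end{lem}
\begin{proof}
Use the pair of old state and current hypothesis as the new state. If the hypotheses converge to $e$, then the numbers of visits to $q$ and to $(q,e)$ differ by at most a constant. So recurrence is preserved, and a rate $g$ can be replaced by $\lfloor g/2\rfloor$. For the second claim, a hypothesis held infinitely often is the limit.
\end{proof}

\section{Relations between Quantitative Memory Requirements}

We show that all rates of recurrence lead to the same learning power.

\begin{thm}
\label{thm:rate}
For every $\delta\in\Delta$ we have $[\Txt\Rate\delta\Ex]=[\Txt\BMS_\ast\delta\Ex]$.
\end{thm}
\begin{proof}
The new learner keeps a datum only if it sends the given learner on a long excursion through new states. If this happens infinitely often, we reuse the excursions to build a text on which all returns are too rare.

Let $M$ be a transparent learner witnessing $\CalL\in[\Txt\Rate\delta\Ex]$. The state of the new learner $N$ is a word $\sigma$, initially empty. On reading $x$, it runs $M$ from $s_M^\ast(\sigma)$ on $x\#^{|\sigma|}$. If one of the $|\sigma|+1$ states reached lies in $Q_M(\sigma)$, it keeps $\sigma$. Otherwise it replaces $\sigma$ by $\sigma x\#^{|\sigma|}$. Then it outputs $M(\sigma)$.

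Let $T$ be a text for $L\in\CalL$. We replace each entry $x$ of $T$ by a block. If $N$ keeps $\sigma$, the block is an initial segment $x\#^i$ leading to a state $q\in Q_M(\sigma)$, followed by a final segment of $\sigma$ leading from $q$ to $s_M^\ast(\sigma)$. Otherwise the block is $x\#^{|\sigma|}$, and we call it an \emph{excursion}. The blocks form a text $T'$ for $L$. After $t$ blocks, $M$ has seen exactly $\cnt(T[t])$ and is in state $s_M^\ast(\sigma)$, where $\sigma$ is the state of $N$ after $T[t]$. Its hypothesis is therefore $N(T[t])$. Hence $N$ inherits $\Ex$ and $\delta$ from $M$.

It remains to show that there are only finitely many excursions. Assume otherwise. Let $r$ be a state that $M$ visits infinitely often on $T'$, and write
$$T'=\rho\,\lambda_0\lambda_1\lambda_2\cdots,$$
where $s_M^\ast(\rho)=r$ and each $\lambda_i$ is a loop at $r$.

We claim that for every $k$ there are arbitrarily long loops at $r$, over $L$, that enter each of the states $0,\dots,k$ at most twice. A state entered during an excursion belongs to $Q_M(\sigma)$ from then on, so no later excursion enters it. Thus almost all excursions enter none of $0,\dots,k$. Moreover, their lengths tend to infinity. Take such an excursion $w$ that lies after $\rho$, say from state $p$ to state $p'$. Segments of $T'$ lead from $r$ to $p$ and from $p'$ to $r$. Let $u$ and $u'$ be shortest words over $L$ that do so. Each of them enters every state at most once, so $uwu'$ is as claimed.

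Let $g$ be the rate for $L$. For each $k$ choose a loop $\mu_k$ as in the claim with
$$g(|\mu_k|)>|\rho\lambda_0\cdots\lambda_k|+3k+4.$$
Then $\rho\,\mu_0\lambda_0\,\mu_1\lambda_1\cdots$ is a text for $L$. Fix a state $q$ and put $c=\sum_{i<q}|\mu_i|$. If $k\geq c$ and $t$ lies between the end of $\mu_k$ and the end of $\mu_{k+1}$, then on this text
$$v_q(t)\leq|\rho\lambda_0\cdots\lambda_k|+c+2(k+2)<g(|\mu_k|)\leq g(t).$$
So for every $q$ we have $v_q(t)<g(t)$ for almost all $t$, a contradiction.
\end{proof}

With \eqref{eq:KS} we obtain an amortized description of iterative learning.

\begin{cor}
A collection is in $[\It\Txt\Ex]$ if and only if it is $\Ex$-learned by a computable learner $M$ such that, on every text $T$ for a target,
$$\liminf_{t\to\infty}\frac1t\sum_{u=1}^t\|s_M^\ast(T[u])\|<\infty.$$
\end{cor}
\begin{proof}
The states of a successful iterative learner converge. Conversely, if the average is below $c$ for infinitely many $t$, then for these $t$ at least half of the first $t$ states have size at most $2c$. There are only finitely many such states, so $M$ returns at rate $\lfloor\sqrt t\rfloor$.
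\end{proof}

\section{Relations to Iterative and Set-Driven Learning}
\label{sec:anchors}

Without a rate, a learner may postpone its returns for as long as it likes. Nevertheless there are situations in which it has to return within two steps.

\begin{defn}
An \emph{anchor} for $M$ is a pair $\alpha=(\tau,y)$ of a word $\tau$ on which $M$ is defined and some $y\in\Sigma$. Its content is $\cnt(\tau y)$. It \emph{rejects} $x\in\Sigma$ if $s_M^\ast(\tau x)$ and $s_M^\ast(\tau xy)$ are both defined and both outside $Q_M(\tau)$.
\end{defn}

\begin{lem}
\label{lem:loop}
Let $M$ learn $L$, and let $(\tau,y)$ be an anchor with content in $L$ that does not reject $x\in L\cup\{\#\}$. Then there is a loop at $s_M^\ast(\tau)$ that begins with $x$ and is over $\cnt(\tau xy)$.
\end{lem}
\begin{proof}
$M$ is defined on $\tau xy$. So $x$ or $xy$ leads from $s_M^\ast(\tau)$ to a state in $Q_M(\tau)$, and a final segment of $\tau$ leads back.
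\end{proof}

We call this a \emph{loop for $x$}. The next argument follows the pattern of the locking sequence lemma \cite{BB75}. It does not need $M$ to be computable.

\begin{lem}
\label{lem:anchor}
Let $\sigma$ be a word and $Y\subseteq\N$. Assume that $M$ is defined and recurrent on $\sigma S$ for every text $S$ for $Y$. Then there is an anchor $(\sigma\rho,y)$, with $\rho y$ over $Y$, that rejects no element of $Y\cup\{\#\}$.
\end{lem}
\begin{proof}
Assume otherwise, and let $y_0y_1\cdots$ be a text for $Y$. Choose inductively $x_i\in Y\cup\{\#\}$ rejected by $(\sigma x_0y_0\cdots x_{i-1}y_{i-1},\,y_i)$. Then $S=x_0y_0x_1y_1\cdots$ is a text for $Y$. On $\sigma S$, each pair $x_iy_i$ enters only states not visited before that pair. So no state is visited infinitely often.
\end{proof}

An anchor that rejects nothing in the target allows a learner to discard all further data. But the learner has to obtain the entries of such an anchor from the text, and it may have discarded them while it was relying on an earlier, wrong anchor. It does not even know a bound on what it has discarded. The following proof overcomes this.

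\begin{thm}
\label{thm:jump}
Let $A\subseteq\N$. If $\CalL$ has an $A$-computable recurrent learner, then $\CalL$ is $\Ex$-learned by an $A'$-computable iterative learner.
\end{thm}
\begin{proof}
The new learner guesses a finite set $F$ of data that will not come again. It prepares a separate anchor for every subset of $F$ that might come after all.

Let $M$ be a transparent $A$-computable recurrent learner for $\CalL$. Let $\sigma$ be a word and $D\supseteq\cnt(\sigma)$ a finite set. A \emph{certificate for $(\sigma,D)$} consists of a finite set $F\subseteq\N$ and anchors $\alpha_E=(\tau_E,y_E)$ for $E\subseteq F$ such that, for all $E,E'\subseteq F$,
\begin{enumerate}[(i)]
\item $\tau_E$ extends $\sigma$, $M(\tau_E)\neq{?}$, $E\subseteq\cnt(\tau_E)$ and $\cnt(\alpha_E)\subseteq D\cup E$;
\item $\alpha_E$ rejects no element of $D\cup\{\#\}\cup(W_{M(\tau_{E'})}\setminus F)$.
\end{enumerate}
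Both the domain of $M$ and the relation of rejection are computably enumerable in $A$. So $A'$ decides whether a given finite object is a certificate. It also decides membership in the sets $W_e$.

\smallskip
\emph{The learner.} The learner $N$ works in rounds. A round starts with a word $\sigma$, which is empty in the first round, and has two phases.

In the first phase, $N$ keeps the set $D$ consisting of $\cnt(\sigma)$ and the numbers read in this phase. After the $n$-th datum of the phase, it tests whether one of the first $n$ finite objects is a certificate for $(\sigma,D)$. If so, it stores the first such certificate, puts $E=\varnothing$ and enters the second phase.

In the second phase, $N$ treats a datum $x$ as follows.
\begin{itemize}
\item If $x\in F$, it adds $x$ to $E$.
\item If $x=\#$ or $x\in W_{M(\tau_E)}\setminus F$, it \emph{ignores} $x$ and does not change its state.
\item Otherwise the round ends, and the next one starts with the word $\tau_Ex$.
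\end{itemize}
The hypothesis of $N$ is $0$ in the first phase and $M(\tau_E)$ in the second.

\smallskip
\emph{The simulated text.} Let $T$ be a text for $L\in\CalL$. To a round that starts with $\sigma$ after $T[t]$ we assign a word $\hat\sigma$ with
\begin{equation}
\label{eq:invariant}
s_M^\ast(\hat\sigma)=s_M^\ast(\sigma)\qquad\text{and}\qquad\cnt(\sigma)\subseteq\cnt(\hat\sigma)=\cnt(T[t]).
\end{equation}
For the first round, $\hat\sigma$ is empty. Suppose that a round reaches its second phase. Let $E$ have its last value in this round, and write $\tau_E=\sigma\rho$. By (i), $\cnt(\alpha_E)$ consists of numbers that have occurred in $T$ in this round or before. Let $x_0,x_1,\dots$ list the elements of $D$ and the data ignored in this round. By (ii), applied with the earlier values of $E$ in the role of $E'$, the anchor $\alpha_E$ rejects no $x_i$. Lemma~\ref{lem:loop} gives a loop $\lambda_i$ for $x_i$ at $s_M^\ast(\tau_E)$.

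If the round ends with the datum $x$, then the list is finite, and we assign the word $\hat\sigma\rho\,\lambda_0\lambda_1\cdots x$ to the next round. It satisfies \eqref{eq:invariant} for $\tau_Ex$. Moreover, $x\in L\setminus W_{M(\tau_E)}$, so the hypothesis $M(\hat\sigma\rho)=M(\tau_E)$ is wrong. If there were infinitely many rounds, the assigned words would converge to a text for $L$ on which $M$ is wrong infinitely often. Hence there is a last round.

\smallskip
\emph{The last round reaches its second phase.} Assume otherwise. Let $Y$ be the union of the sets $D$ in this round and $F=L\setminus Y$. Then $F\subseteq\cnt(\hat\sigma)$, so $F$ is finite. Fix $E\subseteq F$. For every text $S$ for $Y$, the sequence $\hat\sigma ES$ is a text for $L$. By \eqref{eq:invariant}, $M$ is therefore defined and recurrent on $\sigma ES$. Lemma~\ref{lem:anchor} gives an anchor $\alpha_E=(\tau_E,y_E)$ with $\tau_E=\sigma E\rho_E$ and $\rho_Ey_E$ over $Y$ that rejects no element of $Y\cup\{\#\}$.

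Continuing $\hat\sigma E\rho_E$ with loops for the entries of a text for $Y$ gives a text for $L$ on which $s_M^\ast(\tau_E)$ is visited infinitely often. By Lemma~\ref{lem:transparent}, $W_{M(\tau_E)}=L$, and so $W_{M(\tau_E)}\setminus F=Y$. This holds for every $E\subseteq F$. Hence $F$ and the $\alpha_E$ form a certificate for $(\sigma,D)$ whenever $D\subseteq Y$ contains the finitely many numbers occurring in the words $\rho_Ey_E$. Thus $N$ finds a certificate, a contradiction.

\smallskip
\emph{Convergence.} In the second phase of the last round only $E$ changes, and it grows within $F$. So the state of $N$ converges. Consider the sequence $\hat\sigma\rho\,\lambda_0\lambda_1\cdots$ for this round, continued with loops for $\#$ if it is finite. It is a text for $L$ on which $s_M^\ast(\tau_E)$ is visited infinitely often. Hence the final hypothesis $M(\tau_E)$ of $N$ is correct. Padding the state of $N$ into its hypothesis gives an iterative learner.
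\end{proof}

Every learner is computable in some oracle, so we obtain the following dichotomy.

\begin{cor}
For every collection $\CalL$ of languages, exactly one of the following holds.
\begin{enumerate}
\item Some iterative learner, not necessarily computable, $\Ex$-learns $\CalL$.
\item For every learner $M$ that $\Ex$-learns $\CalL$, computable or not, there is a text $T$ for a target with $\lim_t\|s_M^\ast(T[t])\|=\infty$.
\end{enumerate}
\end{cor}

A strongly monotonic learner needs no oracle, because it can take the missing entries of an anchor from its own hypothesis.

\begin{thm}
\label{thm:smon}
$[\Txt\Rec\SMon\Ex]=[\Txt\BMS_\ast\SMon\Ex]$.
\end{thm}
\begin{proof}
Let $M$ be a transparent, strongly monotonic, recurrent learner for $\CalL$. If $\tau$ is over $L\in\CalL$ and $M(\tau)\neq{?}$, then $W_{M(\tau)}\subseteq L$. Let $y(\tau)$ be the least element of $W_{M(\tau)}^{|\tau|}\setminus\cnt(\tau)$, or $\#$ if there is none or $M(\tau)={?}$. The state of $N$ is a word $\tau$, initially empty. On reading $x$, it replaces $\tau$ by $\tau x\,y(\tau)$ if $(\tau,y(\tau))$ rejects $x$, and keeps $\tau$ otherwise. Then it outputs $M(\tau)$.

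On a text for $L\in\CalL$ all these words are over $L$, so $N$ is defined. Replace each rejected entry $x$ by $x\,y(\tau)$ and every other entry by a loop for it. This gives a text for $L$, and the hypotheses of $N$ form a subsequence of those of $M$ on it. So $N$ is strongly monotonic and converges to an index $e$ for $L$.

Assume that $\tau$ grows infinitely often, with limit $S$. If $z$ were the least element of $W_e\setminus\cnt(S)$, then $y(\tau)=z$ for all long enough $\tau$, and $z$ would be appended. So $S$ is a text for $L$. But each appended pair enters only states not visited before it, contradicting recurrence.
\end{proof}

Kinber and Stephan \cite{KS95} showed that iterative learners can be made set-driven. Anchors extend this to recurrent learners.

\begin{thm}
\label{thm:sd}
$[\Txt\Rec\Ex]\subsetneq[\Sd\Txt\Ex]$.
\end{thm}
\begin{proof}
Let $M$ be a transparent recurrent learner for $\CalL$. Call an anchor \emph{good for} a set $D$ if its content is in $D$ and it rejects no element of $D\cup\{\#\}$. By Lemma~\ref{lem:anchor}, every $L\in\CalL$ has a good anchor. By Lemmata~\ref{lem:loop} and~\ref{lem:transparent}, $W_{M(\tau)}=L$ whenever $(\tau,y)$ is good for $L$.

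Fix an effective listing of all pairs $(\tau,y)$. On a finite set $D$, output $M(\tau)$ for the first anchor $(\tau,y)$ with $|\tau|\leq|D|$ that is good for $D$. If there is none, output an index for $D$. For $D\subseteq L\in\CalL$ this takes finitely many halting computations, and for $D=L$ the output is correct. If $L$ is infinite, let $\alpha$ be the first anchor good for $L$. Every earlier anchor with content in $L$ rejects an element of $L\cup\{\#\}$. So on every text for $L$ the anchor $\alpha$ is eventually always chosen.

For strictness we use the standard collection consisting of $\N\setminus\{0\}$ and all finite sets containing $0$, which clearly has a set-driven learner. A transparent recurrent learner would have an anchor $\alpha=(\tau,y)$ good for $\N\setminus\{0\}$. Take $x>0$ outside $\cnt(\alpha)$, and loops $\lambda_y,\lambda_x$ for $y$ and $x$. Then $\tau\lambda_y0\#^\infty$ and $\tau\lambda_y\lambda_x0\#^\infty$ are texts for different targets on which the learner has the same limit.
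\end{proof}

\section{Separations for Computable Learners}

By Theorem~\ref{thm:sd}, every collection in $[\Txt\Rec\Ex]$ can be learned with the state $\sum_{x\in D}2^x$, where $D$ is the set of numbers seen. Its size is at most $\max D+1$. We show that a computable learner cannot do asymptotically better in general, although with the halting problem it could let its state converge.

We fix an effective listing $N_0,N_1,\dots$ of all computable learners. The constructions below run in numbered steps and \emph{cancel} finitely many numbers in each step. A number that is not yet cancelled permits our learner to clear its memory. We only spare numbers of which the opponent has kept no trace.

\begin{thm}
\label{thm:oscillate}
There is an indexable collection $\CalL$ with the following properties.
\begin{enumerate}
\item $\CalL$ has a computable recurrent learner that obeys all restrictions in $\Delta\setminus\{\SMon\}$.
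\item For every computable learner $N$ that $\Ex$-learns $\CalL$, there is a text $T$ for an infinite target with
$$\limsup_{t\to\infty}\frac{\|s_N^\ast(T[t])\|}{\max\cnt(T[t])}\geq1.$$
\end{enumerate}
\end{thm}
\begin{proof}
Let $U$ be the set of non-squares. We call $a_j=(2j)^2$ a \emph{header} and put $L_j=U\cup\{a_j\}$.

\smallskip
\emph{The construction for $j$.} We build initial segments $\sigma_k$ of a text for $L_j$ together with twins $\sigma_k'$. Start with $\sigma_0=\sigma_0'=a_j$ and $n_0=0$. Stage $k$ proceeds as follows.
\begin{enumerate}[(a)]
\item Search for words $\beta,\beta'$ over $U\setminus[0,n_k)$ and a number $b\in\cnt(\beta)\setminus\cnt(\beta')$ such that $s_{N_j}^\ast(\sigma_k\beta)$ and $s_{N_j}^\ast(\sigma_k\beta')$ are defined and equal.
\item Wait for a step whose number $m$ exceeds $n_k$ and all numbers in $\beta\beta'$. In this step put $n_{k+1}=m^2$ and cancel all of $R=(U\cap[n_k,m^2))\setminus\{b\}$.
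\item Let $Z=U\cap[m,m^2)$. Compute $s_{N_j}^\ast(\sigma_k\beta C)$ for all $C\subseteq Z$ with $|C|=\lfloor|Z|/2\rfloor$, and choose $C$ for which this state is largest. Put
$$\sigma_{k+1}=\sigma_k\beta CR\qquad\text{and}\qquad\sigma_{k+1}'=\sigma_k'\beta'CR.$$
\end{enumerate}
Let $V_j^n$ be the finite set cancelled up to step $n$. Infinitely many elements of $U$ are never cancelled: either some stage does not end, or every stage spares its number $b$. By induction, $\cnt(\sigma_k)=\{a_j\}\cup(U\cap[0,n_k))$, and all elements of $U$ in $\sigma_k'$ are cancelled before stage $k$. If $N_j$ is defined on all words over $L_j$, then $\sigma_k$ and $\sigma_k'$ lead to the same state, and so do $\sigma_k\beta$ and $\sigma_k'\beta'$.

\smallskip
\emph{The collection.} A \emph{key} is an odd square $c=(2d+1)^2$ such that $d$ codes a tuple $(j,D,D',x,x',i)$ with $i\in\N$, finite sets $D,D'$, and
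$$x\in D\setminus D',\qquad x'\in D'\setminus D,\qquad D\cup D'\subseteq V_j^{\min\{x,x'\}}.$$
Let $\CalL$ consist of all $L_j$ and, for every key $c$ as above, the languages $D\cup\{a_j,c\}$ and $D'\cup\{a_j,c\}$. The set of keys is decidable, so $\CalL$ is indexable.

\smallskip
\emph{Proof of (1).} The learner $M$ stores the header and the key, once they have been seen, and a finite set $B$, initially empty. On reading $z\in U$, it adds $z$ to $B$. If it holds a header $a_j$ and $z\notin V_j^{\max B}$, it then empties $B$. As soon as it holds a key $c$ whose component $x$ or $x'$ is in $B$, it conjectures $D\cup\{a_j,c\}$ or $D'\cup\{a_j,c\}$, respectively, and never changes its state or hypothesis again. Until then, it outputs a fixed index for $L_j$ if it holds $a_j$, and $?$ otherwise.

On a text for $L_j$, the set $B$ is emptied by every never-cancelled element of $U$ read after the header. So $M$ is correct and recurrent. On a text for $D\cup\{a_j,c\}$, the number $x'$ does not occur. From the moment $x$ is added to $B$ we have $D\subseteq V_j^x\subseteq V_j^{\max B}$, so $B$ is not emptied any more. Hence $M$ reaches a final state with the correct hypothesis. The case of $D'$ is symmetric.

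The only possible mind change leads from $L_j$ to the correct finite language. It happens after the key has been seen, and the key belongs to this language but not to $L_j$. So all restrictions other than $\SMon$ are obeyed.

\smallskip
\emph{Proof of (2).} Let $N=N_j$ learn $\CalL$. Then $N$ is defined on all words over $L_j$, so a stage can only get stuck in (a). We will use that $|U\cap[m,m^2)|\geq m^2-2m$.

Suppose that stage $k$ gets stuck. Then words over $U\setminus[0,n_k)$ with different contents lead from $s_N^\ast(\sigma_k)$ to different states. Put $m_0=n_k+2$ and $m_{i+1}=m_i^2$. Start a text with $\sigma_k$ and $U\cap[n_k,m_0)$. For $i=0,1,\dots$, append first a subset of $Z_i=U\cap[m_i,m_i^2)$ that leads to the largest state, and then all of $Z_i$. This is a text for $L_j$. After the $i$-th subset, the state has size at least $|Z_i|$, and for large $i$ all data so far are below $m_i^2$. This gives (2).

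Now suppose that all stages end, so that the $\sigma_k$ converge to a text for $L_j$. We claim that the states compared in (c) are pairwise distinct. Otherwise there are distinct $C,C'\subseteq Z$ of equal cardinality such that $\rho=\sigma_k'\beta'C$ and $\rho'=\sigma_k'\beta'C'$ lead to the same state. Let $D=U\cap\cnt(\rho)$ and $D'=U\cap\cnt(\rho')$, and pick $x\in C\setminus C'$ and $x'\in C'\setminus C$. All elements of $U$ in $\sigma_k'\beta'$ are below $m$, whereas $x,x'\geq m$. Also $D\cup D'\subseteq V_j^m$. So for every $i$ the tuple $(j,D,D',x,x',i)$ gives a key $c_i$.

The sequences $\rho c_i\#^\infty$ and $\rho'c_i\#^\infty$ are texts for different targets, and from $c_i$ on $N$ gives the same outputs on both. Therefore all these outputs are $?$. But then $N(\rho)$ is an index for $D\cup\{a_j,c_i\}$ for every $i$, which is impossible. This proves the claim.

Consequently, for the set $C$ chosen in (c),
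$$\|s_N^\ast(\sigma_k\beta C)\|\geq\log_2\binom{|Z|}{\lfloor|Z|/2\rfloor}\geq|Z|-\log_2(|Z|+1)=(1-o(1))\,m^2.$$
For large $k$ all numbers in $\sigma_k\beta C$ are below $m^2$, and (2) follows.
\end{proof}

In particular, no computable learner with bounded example memory \cite{LZ96} learns $\CalL$. A convergent hypothesis and a fixed number of stored examples below $n$ fit into $O(\log n)$ bits.

Theorems~\ref{thm:rate}, \ref{thm:smon} and~\ref{thm:oscillate} together compare the three memory requirements under each restriction.

\begin{cor}
For every $\delta\in\Delta$,
$$[\Txt\BMS_\ast\delta\Ex]=[\Txt\Rate\delta\Ex]\subseteq[\Txt\Rec\delta\Ex],$$
and the inclusion is an equality if and only if $\delta=\SMon$.
\end{cor}

By \cite[Theorem~3.2]{KS20}, none of $\NU$, $\Dec$, $\Caut$ and $\WMon$ reduces $[\Txt\BMS_\ast\Ex]$. The same is thus true at every rate. We show that it fails without a rate.

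\begin{thm}
\label{thm:ushape}
There is an indexable collection $\CalL\in[\Txt\Rec\Ex]$ such that every computable recurrent learner for $\CalL$, on some text for a target, conjectures the target and later a proper subset of it. Hence
$$[\Txt\Rec\delta\Ex]\subsetneq[\Txt\Rec\Ex]\qquad\text{for all }\delta\in\Delta\setminus\{\mathbf T\}.$$
\end{thm}
\begin{proof}
We announce finite sublanguages of an infinite target by data that the opponent has already forgotten.

Let $L_j=\{\langle j,i\rangle\mid i\in\N\}$ and $T_j(i)=\langle j,i\rangle$. We call $i$ the \emph{position} of $\langle j,i\rangle$. Data in even positions are \emph{tokens}, and data in odd positions are \emph{signals}.

\smallskip
\emph{The construction for $j$.} Put $m_0=0$. Suppose that stage $k$ begins in step $n_k$. Search for $\ell_k\geq\max\{m_k,n_k\}$ and $m_{k+1}\geq\ell_k+2$ such that the states of $N_j$ after $T_j[\ell_k]$ and $T_j[m_{k+1}]$ are defined and equal. When they are found, let $\sigma_k$ be the subsequence of $T_j$ with positions in
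$$[m_0,\ell_0)\cup\dots\cup[m_k,\ell_k),$$
and cancel all tokens in $\sigma_k$. If $k\geq1$, let $x_k$ be the first signal with position in $[\ell_k,m_{k+1})$, and \emph{mark} it with the set
$$E_k=\cnt(\sigma_{k-1})\cup\{x_k\}.$$

Since $\sigma_k$ arises from $T_j[\ell_k]$ by deleting loops, both words lead $N_j$ to the same state. Each interval $[\ell_k,m_{k+1})$ contains the position of a token. So infinitely many tokens are never cancelled, whether or not all stages end. The only marked signal in $E_k$ is $x_k$, and all tokens in $E_k$ are cancelled by step $\ell_k$.

Let $\CalL$ consist of all $L_j$ and all sets $E_k$ produced for any $j$. These finite sets are enumerated by canonical indices, so $\CalL$ is indexable.

\smallskip
\emph{The learner.} The first number read determines $j$. Starting with this datum, $M$ conjectures $L_j$ and keeps a set $B$ and a counter $n$, initially $\varnothing$ and $0$. On each input it increments $n$. If the input is a number, it adds it to $B$ and raises $n$ to at least its position. If this number is a token not cancelled by step $n$, it then resets $B$ to $\varnothing$ and $n$ to $0$.

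If at some point $B$ contains a signal that is marked by step $n$, say with $E$, then $M$ drops $B$ and $n$ and conjectures $E$. It stays in this state until it reads a number outside $E$. It then moves to a final state with hypothesis $L_j$.

On a text for $L_j$, either $M$ finds a mark and later reaches the final state, or it resets infinitely often while conjecturing $L_j$. On a text for $E_k$, we have $n\geq\ell_k$ once $x_k$ has been read, so there is no further reset. The counter grows until the mark of $x_k$ is found, and $M$ keeps $E_k$ forever. Thus $M$ is a recurrent learner for $\CalL$.

\smallskip
\emph{The U-shape.} Let $N_j$ be a recurrent learner for $\CalL$, transparent by Lemma~\ref{lem:transparent}. As it is recurrent on $T_j$, all stages end. Choose $k\geq1$ such that $N_j(T_j[\ell_{k-1}])$ is an index for $L_j$. Since $\sigma_{k-1}x_k\#^\infty$ is a text for $E_k$, for large $n$ the hypothesis
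$$N_j(T_j[\ell_{k-1}]\,x_k\#^n)=N_j(\sigma_{k-1}x_k\#^n)$$
is an index for $E_k\subsetneq L_j$. So on the text $T_j[\ell_{k-1}]\,x_k\#^n\,T_j$ for $L_j$, the learner conjectures $L_j$, later $E_k$, and finally $L_j$ again. This violates each of the nine restrictions.
\end{proof}

Two variations of this construction separate non-U-shaped from cautious learning in both directions.

\begin{thm}
\label{thm:incomparable}
$[\Txt\Rec\NU\Ex]$ and $[\Txt\Rec\Caut\Ex]$ are incomparable.
\end{thm}
\begin{proof}
We keep the notation of the previous proof.

For the first direction, run the stages for $j$ without marking. In parallel, search for a $k$ such that $W_{N_j(\sigma_{k-1})}\supsetneq E_k$, and mark $x_k$ with $E_k$ for the first $k$ found. The collection contains this one set $E_k$ if the search succeeds, and $L_j$ otherwise. As before, $M$ is a recurrent learner for it. It is non-U-shaped, since no mark exists when $L_j$ is a target.

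Let $N_j$ be a transparent recurrent learner for this collection. If the search failed, then $L_j$ would be a target, all stages would end, and $N_j(\sigma_{k-1})=N_j(T_j[\ell_{k-1}])$ would be an index for $L_j\supsetneq E_k$ for large $k$. So the search succeeds, and $N_j$ is not cautious on the text $\sigma_{k-1}x_k\#^\infty$ for the target $E_k$.

\smallskip
For the second direction, replace each datum $\langle j,i\rangle$ by $2\langle j,i\rangle+1$. Let $j$ now code a learner $N$ and two words $\rho,\lambda$ of even numbers with $\cnt(\rho)\subsetneq\cnt(\rho\lambda)$. Run the original construction for $N$ started in the state $s_N^\ast(\rho)$. The collection consists of $2\N$ and all sets
$$L_j'=L_j\cup\cnt(\rho)\qquad\text{and}\qquad E_k'=E_k\cup\cnt(\rho\lambda).$$
A recurrent learner conjectures $2\N$ until it reads an odd number. From then on it acts like $M$, treats even numbers as pauses, and conjectures $L_j'$ and $E_k'$ in place of $L_j$ and $E_k$. It is cautious, because $L_j'$ and $E_k'$ are incomparable and neither is contained in $2\N$.

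Let $N$ be a transparent recurrent learner for this collection. Its recurrence on the increasing text for $2\N$ gives $\rho$ and $\lambda$ as above with $s_N^\ast(\rho)=s_N^\ast(\rho\lambda)$. Let $j$ code $(N,\rho,\lambda)$. Since $\rho T_j$ is a text for $L_j'$, all stages end, and $N(\rho\,T_j[\ell_{k-1}])$ is correct for large $k$. The words $\rho\,T_j[\ell_{k-1}]\,x_k\#^n$ and $\rho\lambda\sigma_{k-1}x_k\#^n$ lead to the same state, whose hypothesis is an index for $E_k'$ if $n$ is large. The first of these words is over $L_j'$ and extends to a text for $L_j'$, on which $N$ violates $\NU$.
\end{proof}

\section{Related Open Problems}

For computable learners we have obtained
$$[\It\Txt\Ex]=[\Txt\BMS_\ast\Ex]=[\Txt\Rate\Ex]\subsetneq[\Txt\Rec\Ex]\subsetneq[\Sd\Txt\Ex].$$
The halting problem lets iterative learners learn every collection in $[\Txt\Rec\Ex]$, and computable oracles do not. We have not determined exactly which oracles suffice.

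\medskip
All nine restrictions reduce the power of recurrent learners, but we have not given the complete map of their pairwise relations. In particular, we do not know whether recurrent non-U-shaped learners can be made decisive, or whether recurrent strongly non-U-shaped learners can be made strongly decisive.

\medskip
Finally, our simulations repeat data. It would be interesting to know how much recurrence is worth when every datum is presented exactly once.\end{document}
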